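\documentclass[a4paper,11pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}

\newcommand{\Sand}{\textsc{SandwichSelect}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lo}[1]{\underline{#1}}
\newcommand{\hi}[1]{\overline{#1}}

\title{A Short and Direct Analysis of SandwichSelect for Almost Linear Divisor Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A divisor method distributes $k$ seats among $n$ parties by picking the $k$
smallest quotients of a divisor and a vote count.

Reitzig and Wild showed that their algorithm \Sand{} finds the $k$th smallest
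quotient with $O(n)$ arithmetic operations, provided that the divisors stay
between two suitable parallel lines and can be evaluated and inverted in
constant time. The proof in their preprint rests on three lemmata about a rank
function and the inverse of the divisor sequence.

We derive the same theorem, for the same algorithm, from one inequality: the
sorted list of all quotients again stays between two parallel lines. This
inequality takes a few lines to prove, and it yields both the correctness and
the running time.
\end{abstract}

\section{Introduction}

Suppose that a parliament has $k$ seats and that $n$ parties have received
$v_1,\dots,v_n$ votes, $V$ in total. Exact proportionality would give $kv_i/V$
seats to party~$i$, but seats cannot be split. \emph{Apportionment} is the task
of replacing these shares by integers with sum~$k$. It also comes up when a
federation distributes representatives among its states; we speak of parties
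and votes throughout. For history and theory, see Balinski and
Young~\cite{BY01} and Pukelsheim~\cite{Puk14}.

A \emph{divisor method} is specified by numbers $0\le d_0<d_1<\cdots$ and hands
out the seats one by one. While party~$i$ holds $j$ seats, it bids $d_j/v_i$ for
the next one, and the lowest bid wins. Up to ties, the outcome is determined by
the bid $a^*$ that wins the last seat. The common divisor sequences
(Table~\ref{tab:methods}) are \emph{almost linear}: there are constants
$\alpha>0$, $\lo\beta\le\alpha$ and $\hi\beta$ with
\begin{equation}\label{eq:L}
  \alpha j+\lo\beta \;\le\; d_j \;\le\; \alpha j+\hi\beta
  \qquad\text{for all } j\in\N_0 .
\end{equation}
We abbreviate $c:=1+(\hi\beta-\lo\beta)/\alpha$; note that $c\ge1$.

\begin{table}[tb]
\centering
\begin{tabular}{llcccc}
\toprule
\textbf{Method} & \textbf{Divisors} & $\alpha$ & $\lo\beta$ & $\hi\beta$ & $2c$\\
\midrule
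Adams                 & $j$                 & 1 & 0 & 0   & 2\\
Jefferson             & $j+1$               & 1 & 1 & 1   & 2\\
Sainte-Lagu\"e        & $2j+1$              & 2 & 1 & 1   & 2\\
Modified Sainte-Lagu\"e & $1.4,3,5,7,\dots$ & 2 & 1 & 1.4 & 2.4\\
Huntington--Hill      & $\sqrt{j(j+1)}$     & 1 & 0 & 0.5 & 3\\
Dean                  & $2j(j+1)/(2j+1)$    & 1 & 0 & 0.5 & 3\\
Imperiali             & $j+2$               & 1 & 1 & 2   & 4\\
Danish                & $3j+1$              & 3 & 1 & 1   & 2\\
\bottomrule
\end{tabular}
\caption{The methods listed in \cite[Table~1]{CE14}, with constants that satisfy
\eqref{eq:L}. \Sand{} selects from at most $2cn$ candidates.}
\label{tab:methods}
\end{table}

Simulating the bidding takes $k$ rounds. The jump-and-step
procedure~\cite[Section~4.6]{Puk14} skips most of them by starting from an
estimate of~$a^*$, but it does not guarantee linear time. Ito and
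Inoue~\cite{II04} give an $O(n)$ algorithm for the five classical divisor
methods. Cheng and Eppstein~\cite{CE14} attain this bound for almost linear
sequences in general, by a search that computes medians repeatedly.

Reitzig and Wild~\cite{RW15,RW24} showed that one call to a selection algorithm
is enough. Their algorithm \Sand{} computes an interval that contains $a^*$,
lists the bids in it and selects one of them. Their main
theorem~\cite[Theorem~3]{RW15} states that it is correct and takes time $O(n)$
if the divisor sequence is almost linear with $\lo\beta\ge0$ and has a
continuation that is cheap to evaluate and invert (see
Section~\ref{sec:merging}). Szewczyk~\cite{Sze26} recently specialized the
approach to a logarithmic objective from data compression.

We give a simpler proof of this theorem. Instead of asking for the rank of a
given value, we ask for the value at a given position of the sorted list of
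bids. That list turns out to be almost linear itself (Lemma~\ref{lem:merge}).
Applied at position $k$, this fact shows that the interval contains~$a^*$.
Applied at the first and the last position inside the interval, it shows that
the interval contains few bids.

The ingredients are classical. The lemma adds up, over all parties, the max-min
inequality for divisor methods~\cite[Theorem~4.5]{Puk14}. For arithmetic
progressions it can be read off from a calculation of
Janson~\cite[eq.~(4.6)]{Jan14}, who uses it to bound the seat excess of a party
and refers to earlier work of Kopfermann. The algorithm, its interval and the
constant $2c$ are due to Reitzig and Wild. Our contribution is to obtain their
whole analysis from this one sum.

Section~\ref{sec:merging} fixes the setting, and Section~\ref{sec:main} contains
the complete proof. We compare it with earlier proofs in
Section~\ref{sec:comparison}. The appendices hold side remarks and a list of
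symbols; the proof does not depend on them.

\section{Divisor Methods as Merging}\label{sec:merging}

A \emph{divisor sequence} $d=(d_j)_{j\ge0}$ is nonnegative, strictly increasing
and unbounded. Given votes $v_1,\dots,v_n>0$ and a house size $k\ge1$, the
\emph{bids} of party $i$ are
\[
  a_{i,j}:=d_j/v_i \qquad (j\in\N_0),
\]
and $\A$ is the multiset of the bids of all parties. Each party's bids increase
strictly and without bound, so the bidding process merges $n$ sorted lists.
Hence $a^*$ is the $k$th smallest element of $\A$, counted with multiplicity.
Every bid below $a^*$ wins a seat, and the bids equal to $a^*$ tie for the
remaining seats.

As in \cite{RW15}, a \emph{continuation} of $d$ is a continuous, strictly
increasing function $\delta\colon\R_{\ge0}\to\R_{\ge d_0}$ with
$\delta(j)=d_j$. Its inverse is extended by arbitrary values
$\delta^{-1}(y)\in[-1,0)$ for $y<d_0$. All we need is that, for $j\in\N_0$ and
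$y\in\R$,
\begin{equation}\label{eq:inverse}
  d_j<y \iff j<\delta^{-1}(y)
  \qquad\text{and}\qquad
  d_j\le y \iff j\le\delta^{-1}(y).
\end{equation}
For $y\ge d_0$ this is monotonicity, and for $y<d_0$ all four inequalities are
false.

We also use the cost model of \cite{RW15}: arithmetic operations, comparisons,
floors, ceilings and evaluations of $d_j$ and $\delta^{-1}$ are exact and take
constant time. The only result we cite is linear-time
selection~\cite{BFPRT73}: for $1\le r\le M$, the $r$th smallest of $M$ given
numbers can be found in worst-case time $O(M)$.

\section{Linear Time from a Single Estimate}\label{sec:main}

Let $I$ be a nonempty set of parties and $V_I:=\sum_{i\in I}v_i$. Sort the bids
of these parties into a list $b_1\le b_2\le\cdots$, breaking ties arbitrarily.
We compare this list with an increasing line $\ell$ and its shift by
$w:=c\,|I|$, namely
\[
  \ell(x):=\frac{\alpha x-(\alpha-\lo\beta)\,|I|}{V_I}
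  \qquad\text{and}\qquad
  \ell(x+w)=\frac{\alpha x+\hi\beta\,|I|}{V_I}.
\]

\begin{lemma}\label{lem:merge}
If $d$ satisfies \eqref{eq:L}, then $\ell(m)\le b_m\le\ell(m-1+w)$ for all
$m\ge1$.
\end{lemma}

\begin{proof}
Let party $i\in I$ own $s_i$ of the first $m$ entries of the list and $t_i$ of
the first $m-1$. We claim that
\[
  \alpha(s_i-1)+\lo\beta \;\le\; v_i\,b_m \;\le\; \alpha t_i+\hi\beta .
\]
The bid $d_{t_i}/v_i$ is not among the first $m-1$ entries, so it is at least
$b_m$, and \eqref{eq:L} gives the right inequality. If $s_i\ge1$, the bid
$d_{s_i-1}/v_i$ is among the first $m$ entries, so it is at most $b_m$, and
\eqref{eq:L} gives the left one. If $s_i=0$, the left side is
$\lo\beta-\alpha\le0$. Now sum over $i\in I$, using $\sum s_i=m$ and
$\sum t_i=m-1$, and divide by $V_I$.
\end{proof}

Here is the algorithm of Reitzig and Wild~\cite[Algorithm~2]{RW15}. We have only
grouped its steps differently and written its two bounds in terms of $\ell$.

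\begin{algorithm}\label{alg:sandwich}
$\Sand_d(\mathbf v,k)$:
\begin{enumerate}[label=\textsf{\textbf{Step~\arabic*}},leftmargin=4.5em,itemsep=0.3ex]
\item Let $\hi x:=d_{k-1}/\max_i v_i+\varepsilon$ with any $\varepsilon>0$, and
  let $I:=\{i\mid v_i>d_0/\hi x\}$.
\item For this set $I$, let $\lo a:=\max\{0,\ell(k)\}$ and $\hi a:=\ell(k+w)$.
\item For $i\in I$, let
  $\lo j_i:=\max\{0,\lceil\delta^{-1}(v_i\lo a)\rceil\}$ and
  $\hi j_i:=\lfloor\delta^{-1}(v_i\hi a)\rfloor$.
\item Collect the bids $a_{i,j}$ with $i\in I$ and $\lo j_i\le j\le\hi j_i$ in a
  multiset $\hat\A$, and let $\hat k:=k-\sum_{i\in I}\lo j_i$.
\item Return the $\hat k$th smallest element of $\hat\A$, found by linear-time
  selection.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $d$ be a divisor sequence that satisfies \eqref{eq:L}, given with a
continuation $\delta$. On every input, Algorithm~\ref{alg:sandwich} returns
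$a^*$, and $|\hat\A|\le2c\,|I|$. In the cost model of
Section~\ref{sec:merging}, it takes time $O(cn)$, which is $O(n)$ for fixed $d$.
\end{theorem}

\begin{proof}
A party with the most votes has $k$ bids below $\hi x$, so it belongs to $I$,
and $a^*<\hi x$. Parties outside $I$ have no bid below $\hi x$. Dropping them
therefore does not change the $k$th smallest bid, that is, $a^*=b_k$.

Let the list $b_1,b_2,\dots$ have $p$ entries smaller than $\lo a$ and $q$
entries no larger than $\hi a$. By \eqref{eq:inverse}, we have $a_{i,j}<\lo a$
exactly if $j<\lo j_i$, and $a_{i,j}\le\hi a$ exactly if $j\le\hi j_i$. So Step~4
produces
\[
  \hat\A=\{b_{p+1},\dots,b_q\}
  \qquad\text{and}\qquad
  \hat k=k-p .
\]
Lemma~\ref{lem:merge} for $m=k$, together with $b_k\ge0$, gives
$\lo a\le b_k\le\hi a$. Hence $p<k\le q$, and the algorithm returns
$b_{p+\hat k}=b_k=a^*$.

Lemma~\ref{lem:merge} for $m=p+1$ and for $m=q$ gives
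\[
  \ell(k)\le\lo a\le b_{p+1}\le\ell(p+w)
  \qquad\text{and}\qquad
  \ell(q)\le b_q\le\hi a=\ell(k+w).
\]
Since $\ell$ is strictly increasing, $k\le p+w$ and $q\le k+w$. Thus
$|\hat\A|=q-p\le2w=2c\,|I|$. Steps~1 to~3 take time $O(n)$, and Steps~4 and~5
take time $O(n+|\hat\A|)$.
\end{proof}

Theorem~3 of \cite{RW15} assumes
$\alpha x+\lo\beta\le\delta(x)\le\alpha x+\hi\beta$ for all real $x\ge0$, with
$\alpha>0$, $\lo\beta\in[0,\alpha]$ and $\hi\beta\ge0$. This implies
\eqref{eq:L}, so Theorem~\ref{thm:main} contains it in full.

\section{Comparison of Proofs}\label{sec:comparison}

The proof in \cite{RW15} studies the rank $r(x)$, the number of bids that are at
most $x$. Before the proof of the theorem itself, it goes through four stages.
\begin{enumerate}[itemsep=0.3ex]
\item It writes $r(x)$ as a sum of floors of $\delta^{-1}$, over all parties and
  over $I$ (Lemma~4 there).
\item It removes the floors and derives a condition on sums of $\delta^{-1}$
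  under which two numbers enclose $a^*$, with a case distinction on each side
  (Lemma~5).
\item It inverts the two lines that bound $\delta$, extends these inverses below
  their natural domains, compares them with $\delta^{-1}$ and verifies the
  condition for $\lo a$ and $\hi a$ (Lemma~2, first part).
\item It bounds the number of candidates party by party, in a separate chain of
  eleven equations and inequalities (Lemma~2, second part).
\end{enumerate}
Lemma~\ref{lem:merge} replaces all four stages. When we fix a position in the
list rather than a value, the numbers $s_i$ are integers with a known sum from
the start. So there is no rounding error to estimate, ties need no treatment,
and \eqref{eq:L} applies as it stands, without being inverted. The function
$\delta^{-1}$ appears only in \eqref{eq:inverse}, to explain what Step~3
computes. The count of candidates needs no second summation, because we read it
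off from the same two lines.

Cheng and Eppstein~\cite{CE14} analyze a different algorithm. They first find a
value whose rank is within $O(n)$ of $k$ and then refine it in two search loops,
each of which needs a progress argument. Szewczyk's analysis~\cite{Sze26} is
short, but it concerns one particular objective. It encloses each coordinate of
an optimum by an exchange argument and then sums the widths of these windows.
We know the journal version~\cite{RW24} and the paper~\cite{II04} only from their
abstracts, so the detailed comparison above refers to the preprint~\cite{RW15}.

Like \cite{RW15}, we use selection as a black box. The problem contains
selection as a special case: for $d_j=j+1$, votes in $[1,2)$ and $k\le n$, the
number $1/a^*$ is the $k$th largest vote count.

\section{Conclusion}

Merging the bids of an almost linear divisor method gives an almost linear list.
\Sand{} cuts out a block of this list that contains position $k$ and extends at
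most $cn$ positions to either side. Its correctness and its linear running time
both follow from this description.

\appendix

\section{Scope of the Assumptions and Bounds}

\paragraph{Sequences covered.}
Condition \eqref{eq:L} concerns only integer arguments and allows $\lo\beta<0$.
It therefore holds for every divisor sequence within bounded distance of an
arithmetic progression, which is the class treated in \cite{CE14}. Indeed, if
$|d_j-\alpha j-\beta|\le\gamma$ for all $j$, we can take
$\lo\beta=\min\{\alpha,\beta-\gamma\}$ and $\hi\beta=\beta+\gamma$.

\paragraph{Tightness of Lemma~\ref{lem:merge}.}
Let $d_j=\alpha j+\beta$ with $\lo\beta=\hi\beta=\beta\in[0,\alpha]$, and let $I$
consist of $n$ parties with one vote each. Then
$b_m=\alpha\lfloor(m-1)/n\rfloor+\beta$. The lower bound is attained when $n$
divides $m$, and the upper bound when $n$ divides $m-1$.

\paragraph{The multiset being counted.}
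Theorem~\ref{thm:main} bounds $|\hat\A|$, whereas \cite[Lemma~2]{RW15} states
the bound $2c\,|I|$ for all of $\A\cap[\lo a,\hi a]$. The latter can fail, since
parties outside $I$ may have bids between $\hi x$ and $\hi a$. Take $d_j=j+1$,
$\alpha=\lo\beta=\hi\beta=1$, $k=1$, $\mathbf v=(5,3,\dots,3)$ and
$\varepsilon=\frac1{10}$. Then $I=\{1\}$ and $2c\,|I|=2$, but
$[\lo a,\hi a]=[\frac15,\frac25]$ contains $n+1$ bids. The algorithm collects
only the two bids of party~1, so the main theorem of \cite{RW15} is not
affected.

\section{A Variant without the Inverse}

The continuation can be removed from the algorithm as well, by computing the
index ranges from the two lines in \eqref{eq:L}. Explicit ranges of this kind
are used in \cite{Sze26}, and the count below is essentially the one in
\cite[Appendix~B.3]{RW15}.

\begin{proposition}
Let $d$ be a divisor sequence that satisfies \eqref{eq:L} and can be evaluated
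in constant time. In Algorithm~\ref{alg:sandwich}, replace Step~1 by
$I:=\{1,\dots,n\}$ and Step~3 by
\[
  \lo j_i:=\max\Bigl\{0,\Bigl\lceil\frac{v_i\lo a-\hi\beta}{\alpha}\Bigr\rceil\Bigr\},
  \qquad
  \hi j_i:=\Bigl\lfloor\frac{v_i\hi a-\lo\beta}{\alpha}\Bigr\rfloor .
\]
The resulting algorithm selects $a^*$ from at most $2cn$ candidates and takes
time $O(cn)$.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:merge} gives $\lo a\le a^*\le\hi a$. If $0\le j<\lo j_i$, then
$d_j\le\alpha j+\hi\beta<v_i\lo a$, so $a_{i,j}<a^*$. If $j\ge0$ and
$j>\hi j_i$, then $d_j\ge\alpha j+\lo\beta>v_i\hi a$, so $a_{i,j}>a^*$. The
algorithm thus omits exactly $\sum_i\lo j_i$ bids smaller than $a^*$ and
otherwise only larger ones, and so it returns $a^*$.

Party $i$ contributes at most $c+v_i(\hi a-\lo a)/\alpha$ candidates. Since
$\hi a-\lo a\le\alpha w/V$, the total is at most $cn+w=2cn$. The time bound
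follows as in Theorem~\ref{thm:main}.
\end{proof}

\section{Index of Notation}

\begin{tabular}{@{}lp{0.74\linewidth}@{}}
$n$, $k$, $v_i$, $V$ & number of parties, house size, votes of party $i$, total votes\\
$d_j$, $\delta$ & divisors and their continuation\\
$\alpha$, $\lo\beta$, $\hi\beta$, $c$ & constants from \eqref{eq:L}; $c=1+(\hi\beta-\lo\beta)/\alpha$\\
$a_{i,j}$, $\A$, $a^*$ & bid $d_j/v_i$, multiset of all bids, its $k$th smallest element\\
$I$, $V_I$, $b_m$ & a set of parties, their total votes, their $m$th smallest bid\\
$\ell$, $w$ & the line and the shift $c\,|I|$ in Lemma~\ref{lem:merge}\\
$\lo a$, $\hi a$ & ends of the interval that contains $a^*$\\
$\hat\A$, $\hat k$ & candidate multiset and the position selected in it\\
\end{tabular}

\end{document}
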